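# Particle Diagrams to All Orders: Level Density, Ground State and Residual Entropy of the Dilute Embedded GUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sum the diagrams of the embedded Gaussian Unitary Ensemble to all orders, for $m\to\infty$ fermions or bosons in $l$ orbitals and an interaction of fixed rank $k\ge2$. For $m^2\ll l$ this gives a variational formula for the free energy at every temperature. For $m\log^2l\ll l$ the ground state lies $(e_k+o(1))\sqrt m$ standard deviations below the centre of the spectrum, where $e_k$ is the zero-temperature limit of the formula. We prove $2/(k+2)\le e_k<2/k$, so the value $2/k$ given by the $q$-normal approximation is incorrect for every fixed $k\ge 2$. Finally, for $m^2\ll l$ and every fixed $\varepsilon>0$, at least a fraction $2^{-6m/k-o(m)}$ of all levels lie within $\varepsilon$ times the bandwidth of the ground state. This exponent is independent of $\varepsilon$, so only a bounded entropy per particle is lost on cooling to zero temperature. All statements about spectra hold with probability tending to one.

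*Introduction.* A Hamiltonian drawn from a classical random matrix ensemble couples all particles at once, whereas nuclei and atoms are governed by few-body forces. Mon and French [1] therefore studied a random $k$-body potential acting on $m$ particles in $l$ orbitals. They found a gaussian level density in the dilute limit $k\ll m\ll l$. Benet, Rupp and Weidenmüller [2] located the departure from the semicircle at $2k=m$. Small and Müller [3] used particle diagrams to obtain the moments up to the eighth. They observed that bosons and fermions give the same values, and that the $2n$'th moment changes form at $2k=m,\dots,nk=m$.

For fixed $k$, the last of these points concerns moments of order proportional to $m$. Such moments govern the tails of the level density and the ground state, which moments of fixed order cannot see. The usual substitute is a $q$-normal density fitted to the fourth moment [4], whose edge lies at $2\sqrt m/k$ standard deviations. That density is the correct limit when $k^2/m$ tends to a positive constant [5, 6].

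At fixed $k$, the closest rigorous results concern Kikuchi matrices, which are hard-core relatives of the embedded ensembles. Kothari and Xu [7] showed that their edge has order $\sqrt m$. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [6] identified their limit as $l\to\infty$ with a multiple of the operator $X$ used below. They also proved convergence of the norm in the complex case and found that norm up to constant factors. For the Majorana Sachdev–Ye–Kitaev (SYK) model, He [8] obtained the free energy and the edge from the Schwinger–Dyson equation; see also [9, 10]. Georges, Parcollet and Sachdev [11] predicted that systems of this kind keep a residual entropy at zero temperature. We know of no earlier proof of this for an embedded ensemble.

Here we treat the dilute embedded GUE at every fixed $k\ge2$, with $m\to\infty$. We find its free energy for $m^2\ll l$ (Theorem 1) and its ground-state energy for $m\log^2l\ll l$ (Theorem 2). We then prove the dilute form of the residual entropy prediction for $m^2\ll l$ (Theorem 3). The main new step is to bound the number of ways in which a diagram can be cut, uniformly in the temperature.

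*The Embedded GUE.* Fix $k\ge2$. Constants may depend on $k$ and on other parameters held fixed. The state space is $\Lambda^m\mathbb C^l$ or $\mathrm{Sym}^m\mathbb C^l$, of dimension $N$, and

$$V=\sum_{\boldsymbol j,\boldsymbol i}v_{\boldsymbol j\boldsymbol i}\,a^\dagger_{\boldsymbol j}a_{\boldsymbol i}.$$

Here $a^\dagger_{\boldsymbol j}$ creates a normalized $k$-particle basis state, and $v$ is a GUE matrix with entries of unit variance. The average $\mathbb EV^2$ is the scalar $\binom mk\binom{l-m+k}k$ for fermions and $\binom mk\binom{l+m-1}k$ for bosons. Both equal $\sigma^2(1+O(m/l))$, where we define

$$\sigma^2=\binom mk\frac{l^k}{k!},\qquad H=\frac{\sqrt m}{\sigma}V,\qquad \lambda=\lambda_m=\frac m{\binom mk}.$$

Since $H$ and $-H$ have the same law, we may work at the upper end of the spectrum.

Both statistics can be treated together. Let $Y$ be a GUE matrix on $(\mathbb C^l)^{\otimes k}$ with entries of unit variance. For an ordered $k$-tuple $\mathbf S$ of distinct particles, let $Y_{\mathbf S}$ be $Y$ acting on those factors of $(\mathbb C^l)^{\otimes m}$. The operator

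$$\widetilde H=\kappa\sum_{\mathbf S}Y_{\mathbf S},\qquad \kappa^2\,k!\,l^k=\lambda,\tag{1}$$

commutes with permutations. Its restriction to the (anti)symmetric tensors is $H$, with $v$ the (anti)symmetric compression of $Y$. Moreover $\|H\|\le\Lambda\|Y\|_{\rm HS}$ with $\Lambda^2=m(m/l)^k$. The largest eigenvalue $E_{\max}$ of $H$ and $\beta^{-1}\log\operatorname{tr}e^{\beta H}$ are therefore $\Lambda$-Lipschitz in $Y$. Gaussian concentration [12] gives, for either function $f$,

$$\mathbb E\,e^{\theta(f-\mathbb Ef)}\le e^{\theta^2\Lambda^2/2}\qquad(\theta\in\mathbb R).\tag{2}$$

A *chord* is a point of $\Delta=\{(s,t):0<s<t<\beta\}$. Two chords *cross* if their ends interlace. A *diagram* is a finite set of chords, each labelled by a $k$-subset of $[m]$. It is *admissible* if crossing chords have disjoint labels. Put

$$Z_m(\beta)=\sum_{n\ge0}\frac{\lambda^n}{n!}\sum_{S_1,\dots,S_n}\int_{\Delta^n}\mathbf 1(\text{admissible}).\tag{3}$$

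The coefficients of $(\beta^2m)^n/(2n)!$ are the limiting moments. For instance $n=2$ gives the kurtosis $2+\binom{m-k}k/\binom mk$ of [2, 3].

We shall express (3) through a problem for a single particle. For $Q\ge0$ on $\Delta$ define

$$z(Q)=\sum_{n\ge0}\frac1{n!}\int_{\Delta^n}\mathbf 1(\text{no crossing})\prod_{p=1}^nQ(x_p)\,dx_p,$$

$$F(\beta)=\sup_{G:\Delta\to[0,1]}\Phi(G),\qquad \Phi(G)=\log z(kG^{k-1})-(k-1)\int_\Delta G^k,\tag{4}$$

where all functions are measurable.

*Diagrams and Heaps.* A *heap* is a word in the $k$-subsets of $[m]$, taken up to exchanges of adjacent disjoint letters [13]. The letters containing particle $i$ are linearly ordered, and form *column* $i$. A factorization $w=uv$ is the same as a colouring of the letters by 1 and 2 in which colour 1 precedes colour 2 in each column. It is therefore determined by the $m$ column heights of $u$.

Take the heaps as an orthonormal basis, and set $L_u|w\rangle=|uw\rangle$. These operators satisfy the relations of [14],

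$$L_S^*L_T=\delta_{ST}+\mathbf 1(S\cap T=\emptyset)\,L_TL_S^*.\tag{5}$$

Define

$$c_S=\sqrt\lambda\,L_S,\qquad B=\sum_Sc_S,\qquad X=B+B^*,$$

and write $\hat A(w)=\langle w|A|\emptyset\rangle$ for an operator $A$.

Let $A=e^{tX}$ and expand $A|\emptyset\rangle$ as a time-ordered series. Each $L_S$ opens a chord labelled $S$. An operator $L_S^*$ gives a nonzero result exactly when the latest open chord meeting $S$ has label $S$, and it then closes that chord. Thus $\hat A(w)$ is the weight of the admissible half diagrams on $[0,t]$ whose open chords, read from the latest, spell $w$.

In an admissible diagram on $[0,2t]$, chords that pass over $t$ and have intersecting labels must be nested. Two half diagrams can therefore be joined if and only if their heaps agree, and then in just one way. This gives

$$Z_m(2t)=\sum_w\hat A(w)^2=\langle\emptyset|e^{2tX}|\emptyset\rangle .$$

We also need the sum over *cut diagrams*,

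$$\widetilde Z_m(2t)=\sum_{u,v}\hat A(uv)^2.\tag{6}$$

By the same argument, this is (3) with each chord over $t$ coloured 1 or 2. The extra rule is that a chord of colour 2 may not lie inside a chord of colour 1 whose label it meets.

Let $\bar v$ denote $v$ read backwards, and put $W(w)=\sum_{w=uv}L_uL_{\bar v}^*$. We claim that

$$(L_S+L_S^*)W(w)=W(Sw)+W(w'),$$

where the last term is present only if $w=Sw'$. The term $L_SW(w)$ supplies the factorizations of $Sw$ with the new letter in the left factor. By (5), $L_S^*L_u$ vanishes except in two cases. If every letter of $u$ is disjoint from $S$, it equals $L_uL_S^*$, and these terms supply the remaining factorizations of $Sw$. If $u=Su'$, it equals $L_{u'}$, and these terms sum to $W(w')$. This proves the claim.

Every polynomial $A$ in $X$ is thus a combination of the $W(w)$. Since $W(w)|\emptyset\rangle=|w\rangle$, the coefficients are $\hat A(w)$. Hence

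$$\langle w_1|A|w_2\rangle=\sum_{u,v,y:\ w_1=uy,\ w_2=\bar vy}\hat A(uv).\tag{7}$$

The sum is finite, so (7) extends to $A=e^{tX}$. The trace of a product of three matrices is at most the product of their Hilbert–Schmidt norms, and so

$$Z_m(3t)=\sum_{u,v,y}\hat A(uy)\hat A(uv)\hat A(\bar vy)\le\widetilde Z_m(2t)^{3/2}.\tag{8}$$

For $A=X^n$, only $u,v$ of length at most $n$ occur in (7). Any heap has at most $\binom{kn+m}m$ left factors of such length. The same inequality therefore bounds $|\langle f|A|g\rangle|$ by $\binom{kn+m}m^{3/2}\|f\|\|\hat A\|\|g\|$. We obtain an estimate of Haagerup's type [15],

$$\|X\|^{2n}\le\big(e(1+kn/m)\big)^{3m}\,\langle\emptyset|X^{2n}|\emptyset\rangle.\tag{9}$$

*The Sum over All Diagrams.* To cover (3) and (6) together, let $\Delta$ in this section be any finite measure space, and let "crossing" be any symmetric measurable relation on it. Define $Z_m$, $z$, $\Phi$ and $F$ by the same formulas. We adapt the interpolation of Guerra [16] and the cavity method of Aizenman, Sims and Starr [17].

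Given a diagram, let $g(x)$ be the fraction of particles that carry no chord crossing $x$. A new chord $x$ with a uniformly random label can be added with probability

$$\binom{mg(x)}k\Big/\binom mk=g(x)^k+O(1/m).$$

For the lower bound, fix any bounded $G\ge0$ and put $Q=kG^{k-1}$. Give weight $\theta\lambda$ to chords labelled by $k$-sets, and also allow chords labelled by single particles, with weight $(1-\theta)Q(x)$. The resulting sum $Z^\theta$ runs from $Z^0=z(Q)^m$ to $Z^1=Z_m$. Differentiation inserts one chord, so

$$\frac1m\frac{d}{d\theta}\log Z^\theta=\Big\langle\int(g^k-kG^{k-1}g)\Big\rangle_\theta+O(1/m).$$

Here $\langle\cdot\rangle_\theta$ is the weighted average over diagrams. By convexity the integrand is at least $-(k-1)G^k$. Hence $m^{-1}\log Z_m\ge\Phi(G)-O(1/m)$.

For the upper bound, let $Z'$ and $\langle\cdot\rangle'$ refer to $m$ particles with chord weight $\lambda_{m+1}$. Note the identities

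$$\lambda_{m+1}\binom m{k-1}=k,\qquad(\lambda_m-\lambda_{m+1})\binom mk=k-1.$$

Add a particle $m+1$. Its chords may not cross one another. A chord $x$ of this particle has $\binom{mg(x)}{k-1}\le g(x)^{k-1}\binom m{k-1}$ choices of partners. Therefore

$$Z_{m+1}\le Z'\big\langle z(kg^{k-1})\big\rangle'\le e^FZ'\big\langle e^{(k-1)\int g^k}\big\rangle'.$$

On the other hand, $Z_m$ arises from $Z'$ by adding chords of weight $\lambda_m-\lambda_{m+1}$. If conflicts among the added chords are ignored, they contribute $e^{(k-1)\int g^k+O(1/m)}$. The unrestricted weight of $n$ added chords is $((k-1)|\Delta|)^n/n!$, and two of their labels meet with probability at most $n^2k^2/m$. The conflicts thus change the contribution by $O(1/m)$, and

$$Z_m=(1+O(1/m))\,Z'\big\langle e^{(k-1)\int g^k}\big\rangle'.$$

It follows that $\log Z_{m+1}-\log Z_m\le F+O(1/m)$. Together the two bounds give

$$\lim_{m\to\infty}\frac1m\log Z_m=F=\sup_{G\ge0\text{ bounded}}\Phi(G).\tag{10}$$

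For ordinary chords, $F(\beta)$ is a limit of convex functions and so is convex, with $F(0)=0$. Dropping the indicator in (3) shows that $F(\beta)\le\beta^2/2$.

*The Level Density.* We now fix $\beta$, assume $m\to\infty$ and $m^2/l\to0$, and show that

$$N^{-1}\mathbb E\operatorname{tr}e^{\beta H}=(1+o(1))Z_m(\beta).\tag{11}$$

The noncommutative Khintchine inequality [18] states that $\mathbb E\operatorname{tr}H^{2n}\le(2n-1)!!\operatorname{tr}(\mathbb EH^2)^n$. On either side of (11), the term of order $\beta^{2n}$ is therefore at most $(\beta^2m)^n/n!$. Since $Z_m\ge1$, we may discard the terms with $n>C_0m$ for a suitable constant $C_0$.

The group $U(l)$ acts irreducibly on the state space, so $\mathbb Ee^{\beta H}$ is a scalar. Let $x_0=(1,\dots,m)\in[l]^m$. The left side of (11) then equals

$$\sum_{\pi\in S_m}(\pm1)^\pi\,\mathbb E\langle\pi x_0|e^{\beta\widetilde H}|x_0\rangle .$$

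Wick's theorem turns this into a sum over *histories* with $n$ chords. At the left end of a chord, a tuple $\mathbf S$ jumps from its current orbitals $I$ to some $J\in[l]^k$; the set underlying $\mathbf S$ is the label. At the right end, some tuple standing on $J$ jumps to $I$. The weight is $\pm\kappa^{2n}$, with a plus sign if every particle returns to its starting point.

A chord has $k$ *legs* $I_p\to J_p$. Order all legs by opening time and then by $p$. Call a leg *new* if its target is neither an initial orbital nor an earlier target, and *old* otherwise. The new legs form $m$ disjoint trees, rooted at the initial orbitals.

If there are $b$ old legs, they touch at most $2b$ trees. Let $R$ be the set of particles starting in those trees. These particles never leave the touched trees. Every other particle is alone in its own tree, and traverses each edge once outwards and once inwards. The chords of such a particle cannot cross. In particular, the chords whose labels avoid $R$ form an admissible diagram.

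Histories with $b=0$ are thus exactly the admissible diagrams, supplied with an ordering of each label and with $kn$ distinct new targets. Their signs are positive. The targets can be chosen in $l^{kn}(1-O(m^2/l))$ ways, so by (1) these histories contribute $(1+o(1))Z_m(\beta)$.

For $b\ge1$, fix $R$, the chords and their tuples $\mathbf S$, and suppose that $j$ labels meet $R$. All old legs belong to these $j$ chords, so there are at most $2^{kj}$ ways to designate them. Now build the history chronologically.

- A new leg has at most $l$ possible targets.
- An old leg has at most $|R|+kj$ possible targets, namely the vertices of the trees of $R$. We use $(|R|+kj)^b\le b!\,e^{|R|+kj}$.
- Suppose $b_o$ old legs have target $o$. Then $o$ is the target of at most $1+b_o$ legs and never holds more than $1+b_o$ particles. The choices at the right ends contribute at most $\prod_o(1+b_o)^{1+b_o}\le\prod_o4^{b_o}b_o!\le4^bb!$.

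A uniform bound on the product of the numbers of options bounds the number of histories, as one sees by making each choice at random. The total absolute weight is therefore at most

$$Z_m(\beta)\sum_{|R|\le2b}\sum_{j\ge0}\frac{(k|R|\beta^2/2)^j}{j!}\,2^{kj}e^{|R|+kj}(b!)^2\Big(\frac4l\Big)^b\le Z_m(\beta)\binom{m+2b}{2b}(b!)^2\Big(\frac Cl\Big)^b.$$

Since $b\le kC_0m$, this is at most $Z_m(\beta)(C'm^2/l)^b$. Summing over $b\ge1$ proves (11). Combining (2), (10) and (11) gives the first result.

**Theorem 1.** *Fix $k\ge2$, and let $m\to\infty$ with $m^2/l\to0$. For fermions and for bosons, and for every $\beta\ge0$,*

$$\frac1m\log\Big(\frac1N\operatorname{tr}e^{-\beta H}\Big)\longrightarrow F(\beta)\quad\text{in probability},$$

*where $F$ is given by (4).*

Suppose $F$ is differentiable at $\beta>0$, which by convexity fails for at most countably many $\beta$. Applying the theorem at $\beta\pm h$ shows that the Gibbs distribution of $H/m$ concentrates at $-F'(\beta)$. The fraction of levels of $H/m$ within $\varepsilon$ of that point is then $e^{m[F(\beta)-\beta F'(\beta)+r]}$, with $|r|\le\beta\varepsilon+o(1)$ in probability.

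*Cutting Diagrams.* We next compare cut diagrams with ordinary ones. For $p_1,\dots,p_n\in[0,1]$ and $0\le j\le n$ put

$$P_j=\prod_{i\le j}p_i\prod_{i>j}(1-p_i).$$

These are the probabilities of disjoint outcomes of $n$ independent coins, so $\sum_jP_j\le1$.

We also have $\sum_jP_j^{1/2}\le2$. To see this, restrict $j$ to one parity, and pair up the two indices lying between successive values of $j$. An unpaired index contributes a common factor of at most one. A pair contributes either $x=\sqrt{pp'}$ or $\sqrt{(1-p)(1-p')}\le1-x$. The restricted sum is thus bounded by a sum of the previous kind, and so by 1.

Hölder's inequality now gives a bound independent of $n$:

$$\sum_{j=0}^nP_j^{1-1/k}\le\Big(\sum_jP_j\Big)^{1-2/k}\Big(\sum_jP_j^{1/2}\Big)^{2/k}\le2^{2/k}.\tag{12}$$

Apply (10) to the cut diagrams on $[0,2t]$. In this setting each chord over $t$ has two coloured copies, and wrongly nested colours count as a crossing. A trial function $\widetilde G$ takes two values $G_1,G_2$ on such a chord. Define there

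$$G=(G_1^k+G_2^k)^{1/k},\qquad p=G_1^k/G^k,$$

with $p$ arbitrary if $G=0$. On the other chords put $G=\widetilde G$. Then $G$ is bounded and $\int\widetilde G^k=\int G^k$.

For a single particle the chords over $t$ are nested, and an allowed colouring gives colour 1 to the innermost $j$ of them. Summing the weight $\prod k\widetilde G^{k-1}$ over colourings therefore gives $\prod kG^{k-1}$ times $\sum_jP_j^{1-1/k}$. By (12), the value of $\widetilde G$ in the coloured problem is at most $\Phi(G)+\frac2k\log2$. Hence (10) yields

$$\lim_{m\to\infty}\frac1m\log\widetilde Z_m(\beta)\le F(\beta)+\frac2k\log2 .$$

The mean number of cuts is thus at most $2^{2m/k+o(m)}$ for every fixed $\beta$, however many chords each particle carries. Inserting this into (8) gives

$$\frac{F(3\beta/2)}{3\beta/2}\le\frac{F(\beta)}\beta+\frac{2\log2}{k\beta}.$$

By convexity $F(\beta)/\beta$ is nondecreasing. Iterating the last inequality, with $\sum_{i\ge0}(2/3)^i=3$, we conclude that

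$$e_k:=\lim_{\beta\to\infty}\frac{F(\beta)}\beta<\infty,\qquad0\le\beta e_k-F(\beta)\le\frac6k\log2\quad\text{for all }\beta\ge0.\tag{13}$$

The slope of $F$ is at most $e_k$, so $\beta e_k-F(\beta)$ is nondecreasing. At $\beta=e_k$ it is at least $e_k^2/2$. Thus

$$s_k:=\lim_{\beta\to\infty}\big(\beta e_k-F(\beta)\big)\quad\text{satisfies}\quad\frac{e_k^2}2\le s_k\le\frac6k\log2.\tag{14}$$

*The Spectral Edge.* For $R\subset[m]$ write $B_R=\sum_{S\supset R}c_S$, and abbreviate $B_i=B_{\{i\}}$. By (5) and inclusion–exclusion,

$$B^*B=m+\sum_R(-1)^{|R|}B_RB_R^*.$$

For $R\neq\emptyset$, the $L_S$ with $S\supset R$ are isometries with orthogonal ranges. Hence $B_i^*B_i=k$, and

$$B_RB_R^*\le Cm^{1-|R|}\sum_{S\supset R}L_SL_S^*,\qquad\sum_{S\ni i}\|c_S^*f\|\le\sqrt k\,\|f\|.\tag{15}$$

Since $\sum_SL_SL_S^*\le m/k$, the terms with $|R|\ge2$ are bounded in norm. Therefore

$$B^*B-BB^*=m-\sum_iB_iB_i^*+O(1).\tag{16}$$

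From $\sum_iB_i=kB$ we get $\sum_iB_iB_i^*\ge(k^2/m)BB^*$. So $\|B\|^2\le m+O(1)+(1-k^2/m)\|B\|^2$, and $\|X\|\le2m/k+O(1)$. Bounds of this kind appear in [6, 10].

Now keep only the term of order $2n=2\lfloor\beta\|X\|/2\rfloor$ in $Z_m(\beta)$, and apply (9). This gives

$$\beta\|X\|-3m\log\big(e(1+\beta)\big)-o(m)\le\log Z_m(\beta)\le\beta\|X\|.$$

Letting $m\to\infty$ and then $\beta\to\infty$, we find

$$\|X\|/m\to e_k,\qquad e_k\le2/k.\tag{17}$$

For a lower bound on $e_k$, note that $\frac d{d\theta}\log z(\theta Q)$ is the integral of $Q(x)$ times the probability that $x$ crosses nothing. The density of chords is at most $\theta Q$, so a union bound gives

$$\log z(Q)\ge\int Q-\int_{s<s'<t<t'}Q(s,t)Q(s',t').$$

Let $\eta$ solve $\eta'=-k\eta^{2-2/k}$ with $\eta(0)=1$, and take $G(s,t)=\eta(t-s)^{2/k}$. Then $Q=-\eta'$, and the crossing term is at most $\beta\int_0^\infty\eta^2$. Dividing (4) by $\beta$ and letting $\beta\to\infty$,

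$$e_k\ge\int_0^\infty(-\eta'-k\eta^2)=\int_0^1(1-\eta^{2/k})\,d\eta=\frac2{k+2}.$$

It remains to show that the upper bound is strict. Suppose that $e_k=2/k$. By (9), the symmetric spectral measure of $X$ in the state $|\emptyset\rangle$ reaches $\|X\|$. We may therefore choose $t=t(m)$ so large that the unit vector $\psi\propto e^{tX}|\emptyset\rangle$ satisfies $\|(X-\|X\|)\psi\|\le m^{-2}$. This vector is nonnegative and invariant under permutations of the particles. Writing $\langle\cdot\rangle$ for expectations in $\psi$, we have $\langle[A,X]\rangle\to0$ whenever $\|A\|=O(m)$.

Taking $A=B^*$ and using (16) gives $\|B_i^*\psi\|\to1$. Also $\langle B_i^*\rangle=k\langle X\rangle/2m\to1$. Hence

$$\phi_i:=B_i^*\psi-\psi\to0.$$

Put $a=B_1^*$. For $S\ni1$, let $D_S$ be the sum of the $c_T$ with $1\notin T$ and $T\cap S\ne\emptyset$. Relation (5) gives

$$K:=[a,X]=k-a^*a+K_1-K_2-K_3,$$

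$$K_1=\sum_{S\ni1}c_S^*D_S^*,\qquad K_2=\sum_{S\ni1}D_Sc_S^*,\qquad K_3=\sum_{S\ni1}D_S^*c_S^*.$$

We need two norm estimates:

$$D_S=\sum_{j\in S\setminus\{1\}}B_j+O(m^{-1/2}),\qquad[B_j^*,B_1]=O(m^{-1/2})\quad(j\ne1).\tag{18}$$

The first error is dominated entrywise by $k\sum_{R\subset S,|R|=2}B_R$. The commutator, apart from a scalar $O(1/m)$, is dominated entrywise by $\sum_iB_{\{1,i\}}B_{\{j,i\}}^*$. In that sum the terms $i=1,j$ are $O(m^{-1/2})$, and the others total $O(1/m)$ by (15) and Cauchy–Schwarz. This proves (18).

The $D_S$ are uniformly bounded, so $K_2$ and $K_3$ are bounded by (15). The operator $K_1$ is bounded as well. Indeed the $D_Sc_S$ have orthogonal ranges, because $S$ is the first letter in column 1 of every heap in the range. Since $a\psi-\psi\to0$, we have $\langle Ka\rangle=\langle K\rangle+o(1)\to0$, and so

$$\langle aK\rangle=\langle[a^2,X]\rangle-\langle Ka\rangle\to0.$$

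As $aa^*=k$, this says that $\langle aK_3\rangle=\langle aK_1\rangle-\langle aK_2\rangle+o(1)$.

By (18), $D_S^*a^*\psi=(k-1)a^*\psi+o(1)$ uniformly in $S$. With (15) this gives $\langle aK_2\rangle=(k-1)\langle a^2\rangle+o(1)$. Next, $D_S\le\sum_{j\in S\setminus\{1\}}B_j$ entrywise, so

$$\langle aK_1\rangle\le(k-1)\langle a^2\rangle+\sqrt k\sum_{S\ni1}\sum_{j\in S\setminus\{1\}}\|c_S^*\phi_j\|.$$

By symmetry $\|c_S^*\phi_j\|=\|c_S^*\phi_1\|$ here, so the last sum tends to zero by (15). We conclude that $\langle aK_3\rangle\le o(1)$.

However, $\langle aK_3\rangle$ is the sum of $\langle c_U^*c_T^*c_S^*\rangle$ over triples with $U,S\ni1$, $1\notin T$ and $T\cap S\neq\emptyset$. For large $m$ there are at least $\lambda^{-3}$ such triples. Each term is the weight, relative to $Z_m(2t)$, of diagrams on $[0,2t]$ with three extra chords closing at $t$. Three nested chords can always be inserted in $(t-\delta,t)$ if no particle of $S\cup T\cup U$ has a chord end there.

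The weights (3) are invariant under rotations of the circle of length $\beta=2t$. The mean number of chord ends is $\beta\,\partial_\beta\log Z_m\le\beta\|X\|$. Each particle thus has on average at most $k\|X\|/m\le3$ ends per unit time. For $\delta=1/(18k)$ the insertion is therefore possible with probability at least $1/2$. Every term is then at least $\lambda^3\delta^3/12$, so $\langle aK_3\rangle\ge\delta^3/12$. This contradiction proves

$$\frac2{k+2}\le e_k<\frac2k.\tag{19}$$

*The Ground State.* We now transfer (17) to finite $l$, assuming only $m\to\infty$ and $m\log^2l/l\to0$. Following the use of creation operators for the disorder in [10] (see also [19]), write

$$Y_{JI}=b^\dagger_{IJ}+b_{JI},$$

with independent bosonic modes $b_{IJ}$. These operators commute with one another and have the law of $Y$ in the vacuum. States with at most $n$ quanta correspond to polynomials in $Y$ of degree at most $n$.

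A basis state is now a pair $(\Gamma,x)$, where $\Gamma$ is a multiset of moves $I\to J$ and $x\in[l]^m$. We have $\widetilde H=\mathcal B+\mathcal B^*$, where $\mathcal B$ is a sum of *transitions*. A transition chooses $\mathbf S$ and $J$, moves $\mathbf S$ to $J$, and records this move in $\Gamma$. Its amplitude is $\kappa\sqrt r$, where $r$ is the resulting multiplicity of the move.

Call a transition *good* if the entries of $J$ are distinct and occur in neither $x$ nor $\Gamma$. Split $\mathcal B=\mathcal B_{\rm good}+\mathcal B_{\rm bad}$, and compress both parts to $|\Gamma|\le n$, where $m\le n\le l$.

For a bad transition, let $\tau\ge1$ be the number of tuples standing on $J$ afterwards. The sum of $r/\tau$ over transitions into a given state is at most $n$. For transitions out of a given state we have $\tau\le\prod_p(\nu(J_p)+k)$, where $\nu(o)$ is the number of particles in orbital $o$.

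In a bad $J$, some entry lies in a set of at most $m+2kn+k$ orbitals determined by the state and the other entries. Summing $\nu+k$ over that entry gives $O(n)$, and summing it over any other entry gives $m+kl$. The sum of $\tau$ over bad transitions out of a state is therefore at most $Ck!\binom mk\,nl^{k-1}$. Writing $\sqrt r=\sqrt{r/\tau}\sqrt\tau$ and applying Cauchy–Schwarz and (1), we obtain

$$\|\mathcal B_{\rm bad}\|^2\le Cmn^2/l.\tag{20}$$

Call the reverse of a good transition a *removal*. A move $I\to J$ can be removed exactly when each entry of $J$ holds one particle and has no other occurrence in $\Gamma$. Removals have two properties.

- Two different removals from one state act on disjoint sets of particles. Neither changes the occupation of the other's $J$, so they can be performed in either order, with the same result.
- Two successive removals on disjoint sets can be exchanged. Indeed, the first leaves its particles on its $I$, so this $I$ must avoid the second one's $J$, which was therefore removable from the start.

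By the first property and induction on $|\Gamma|$, all maximal sequences of removals from a state end in the same *root*, and their sets of particles spell the same heap $w$. By the second, a state has a removal on $S$ exactly when $w=Sw'$, and that removal is unique.

For a vector $f$, let $f^\flat(w)$ be the norm of its part on the states with heap $w$. Each state has at most $k!\,l^k$ outgoing good transitions on $S$ and at most one incoming. Their amplitude is $\kappa$. Cauchy–Schwarz gives $|\langle f|\mathcal B_{\rm good}|f\rangle|\le\langle f^\flat|B|f^\flat\rangle$, and so $\|\mathcal B_{\rm good}+\mathcal B_{\rm good}^*\|\le\|X\|$.

The $2n$'th moment involves at most $n$ quanta. With (20) this gives

$$\mathbb E\operatorname{tr}\widetilde H^{2n}\le l^m\big(\|X\|+Cn\sqrt{m/l}\big)^{2n}.$$

Our assumption allows us to choose $m\log l\ll n\ll\sqrt{ml}$. Markov's inequality and (17) then show that $\|H\|\le(e_k+o(1))m$ with probability tending to one.

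For the lower bound, fix $\varepsilon>0$ and take $n=Dm$ with $D$ a large fixed integer. By (9) and (17), the compression of $X$ to heaps of length at most $n$ has norm at least $(e_k-\varepsilon)m$ for large $m$. Let $f\ge0$ be its top unit eigenvector.

Consider the states with root $(\emptyset,x_0)$. One whose heap has length $j$ involves exactly $m+kj$ orbitals. It therefore has exactly

$$d_j=k!\prod_{p=0}^{k-1}(l-m-kj-p)$$

good transitions on each $S$, and each heap of length $j$ belongs to $d_0\cdots d_{j-1}$ such states. Let $\Psi$ be constant on the states with heap $w$, with norm $f(w)$ there. Then

$$\langle\Psi|\mathcal B_{\rm good}|\Psi\rangle=\sum_{S,w}\kappa\sqrt{d_{|w|}}\,f(Sw)f(w)=(1-o(1))\langle f|B|f\rangle.$$

The permuted copies of $\Psi$ have different roots. They are thus orthogonal, and no good transition connects them. The normalized (anti)symmetrization $\Psi_\pm$ therefore has the same expectation of $\mathcal B_{\rm good}$.

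Regard $\Psi_\pm$ as a polynomial in $Y$ of degree at most $n$, with values in the physical state space, and put $\rho=\|\Psi_\pm(Y)\|^2$. Then $\mathbb E\rho=1$, and (20) gives

$$\mathbb E[\rho E_{\max}]\ge\mathbb E\langle\Psi_\pm|H|\Psi_\pm\rangle\ge(e_k-\varepsilon-o(1))m.$$

The gaussian logarithmic Sobolev inequality [12] gives $\mathbb E\rho\log\rho\le2\,\mathbb E\|\nabla\Psi_\pm\|^2\le2n$. By Jensen's inequality and (2), for every $\theta>0$,

$$\theta\big(\mathbb E[\rho E_{\max}]-\mathbb EE_{\max}\big)\le2n+\theta^2\Lambda^2/2.$$

The difference on the left is thus at most $2\Lambda\sqrt n=o(m)$. Using (2) once more, and recalling (19), we reach the second result.

**Theorem 2.** *Fix $k\ge2$, and let $m\to\infty$ with $m\log^2l/l\to0$. For fermions and for bosons, the lowest eigenvalue $E_0(V)$ satisfies*

$$\frac{E_0(V)}{\sigma\sqrt m}\longrightarrow-e_k\quad\text{in probability},\qquad e_k=\lim_{\beta\to\infty}\frac{F(\beta)}\beta\in\Big[\frac2{k+2},\frac2k\Big).$$

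Finally, assume $m^2/l\to0$, so that both theorems apply. Let $\mathcal N_\varepsilon$ be the fraction of levels of $H$ within $\varepsilon m$ of its lowest one. Splitting the trace at that distance gives

$$\mathcal N_\varepsilon\,e^{\beta m(e_k-\varepsilon)-o(m)}\le e^{mF(\beta)}\le\big(\mathcal N_\varepsilon+e^{-\beta\varepsilon m}\big)e^{\beta me_k+o(m)},$$

with errors understood in probability. In the right inequality take $\beta>s_k/\varepsilon$ and use $F(\beta)\ge\beta e_k-s_k$. This gives $\mathcal N_\varepsilon\ge e^{-s_km-o(m)}$. In the left inequality take $\beta$ large and then $\varepsilon$ small. With (14) we obtain the last result.

**Theorem 3.** *Fix $k\ge2$, and let $m\to\infty$ with $m^2/l\to0$, for fermions or for bosons. The constant $s_k$ of (14) satisfies*

$$\frac2{(k+2)^2}\le s_k\le\frac6k\log2.$$

*For every $\delta>0$ and every sufficiently small fixed $\varepsilon>0$, with probability tending to one,*

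$$e^{-(s_k+\delta)m}\le\mathcal N_\varepsilon\le e^{-(s_k-\delta)m}.$$

*The lower bound holds for every fixed $\varepsilon>0$.*

*Conclusions.* In the dilute ranges stated, the one-particle problem (4) determines the free energy and the ground-state energy of the embedded GUE. The agreement between bosons and fermions observed in [3] thus extends to the edge of the spectrum. The $q$-normal approximation overestimates the distance to that edge for every fixed $k\ge2$, by a factor of at most $1+2/k$.

For two-body forces, Theorem 3 places at least a fraction $8^{-m-o(m)}$ of all levels in any fixed portion of the band adjoining the ground state. Independent particles behave differently. For $k=1$ the sum (3) factorizes into semicircular terms, and $2\beta-m^{-1}\log Z_m(\beta)$ grows like $\frac32\log\beta$. The difference comes from (12): a chord shared by several particles forces their cuts to agree.

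We have not found closed forms for $e_k$ or $s_k$, nor shown that $F$ is differentiable everywhere. Sending the filling to zero in the nonrigorous formulas of [11] suggests

$$e^{-s_k}=\frac1\pi\sin\frac\pi k+\Big(1-\frac1k\Big)\cos\frac\pi k,$$

which would replace $8^{-m}$ by $\pi^{-m}$. We leave this as a conjecture.
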